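\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\bm Z}
\newcommand{\vv}{\bm v}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[2][]{\lVert #2\rVert_{#1}}

\title{A Sharp Scaling Law for the Three-Dimensional Convection-Cooling Problem with a Net Heat Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convection-dominated limit of the stationary convection-cooling problem. A steady incompressible no-slip velocity is chosen to minimize the variance of the temperature plus $\gamma$ times its own enstrophy. The diffusivity is $\kappa$, and the wall is held at zero temperature. For every bounded Lipschitz domain in three dimensions and every square-integrable source with nonzero mean, we prove that the optimal cost is of exact order $\gamma^{1/2}\log^2(\gamma\kappa^4)$ as $\gamma\kappa^4\to0$. In constrained form, an enstrophy-based P\'eclet number $\Pe$ allows the standard deviation of the temperature to be reduced by a factor of order $\Pe/\log^2\Pe$, and no more. The lower bound comes from an estimate for the flux of entropy across length scales. The upper bound is attained by smooth flows that do not depend on the source. They consist of static mixers that become finer towards the wall. In two dimensions, under the same hypotheses, the cost is at least of order $\gamma^{3/7}\kappa^{-2/7}$, so a power of the diffusivity separates the two dimensions.
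\end{abstract}

\noindent\textbf{Key words.} bilinear optimal control, convection-cooling, convection-dominated limit, scaling laws, mixing

\noindent\textbf{MSC codes.} 49J20, 35B25, 76F25, 80A19

\section{Introduction}

Stirring a heated fluid evens out its temperature, but it consumes power. A basic question in the design of cooling flows is how much uniformity a given power can buy. Optimality conditions do not answer it. The velocity multiplies the temperature gradient, so the problem is nonconvex, and a computed stationary point may be far from the best flow.

We address this question for the control problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{\vv\in[H_0^1(\Omega)]^d,\ \nabla\cdot\vv=0}\quad
j(\vv):=\frac12\norm[0]{T-\langle T\rangle}^2+\frac\gamma2\norm[0]{\nabla\vv}^2,\\
&\text{subject to}\quad-\kappa\Delta T+\vv\cdot\nabla T=f\ \text{ in }\Omega,\qquad T=0\ \text{ on }\partial\Omega.
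\end{aligned}
\end{equation}
The norm is that of $L^2(\Omega)$, and $\langle T\rangle$ is the mean of $T$. After rescaling, the only parameter is $\varepsilon:=\gamma\kappa^4$. Small diffusivity and cheap control are therefore the same limit.

He, Hu, and Mu~\cite{HHM} introduced \eqref{eq:problem}, proved that minimizers exist, and derived optimality conditions. Hu, Liu, and Wang~\cite{HLW} studied feedback laws for an evolutionary version. Wang and Zhou~\cite{WZ} proved error estimates for a divergence-free finite element method at fixed $\kappa$ and $\gamma$. Their planar computations show the cost falling as $\gamma$ decreases, and they leave the convection-dominated case for future work. That case is our starting point. We know of no earlier determination of the order of the optimal cost in this limit.

More is known when the aim is to make the temperature or its gradient small. Marcotte, Doering, Thiffeault, and Young~\cite{MDTY} and Iyer and Van~\cite{IV} treated uniform heating. Tobasco~\cite{Tobasco} placed the least mean square gradient in a disc between multiples of $\Pe^{-2/3}$ and $\Pe^{-2/3}\log^{4/3}\Pe$ under an enstrophy constraint. Kumar~\cite{Kumar} attained the exponent $2/3$ without a logarithm for transport between walls in three dimensions. Bl\"oss Braga and Fantuzzi~\cite{BF} obtained bounds under an energy constraint by duality. For the variance, Thiffeault, Doering, and Gibbon~\cite{TDG} derived lower bounds in periodic domains by testing the equation with a fixed function. Applied to \eqref{eq:problem}, their argument gives $j\geq c\gamma^{1/2}$ for small $\varepsilon$, which does not detect the diffusivity.

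Three features distinguish \eqref{eq:problem}. First, the mean temperature is not penalized. It can be much larger than the fluctuation, so estimates of $T$ itself are too crude. Second, if $\int_\Omega f>0$, cold fluid must leave the wall and be diluted on its way inwards. Heuristically, dilution is needed at about $\log(1/\varepsilon)$ dyadic distances from the wall, and each dilution requires stretching through about $\log(1/\varepsilon)$ dyadic length scales. A sharp lower bound must see both factors. Third, a matching flow must do this without time dependence and without stagnant regions in which heat accumulates.

Let $\Omega$ be a bounded connected Lipschitz domain, and let $f\in L^2(\Omega)$ have nonzero mean. For small $\varepsilon$, with constants depending only on $\Omega$ and $f$, we prove the following.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.6em,itemsep=0.4em]
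\item \textbf{The optimal cost in three dimensions.} If $d=3$, then
\[
c\,\gamma^{1/2}\log^2(\gamma\kappa^4)\leq\inf j\leq C\,\gamma^{1/2}\log^2(\gamma\kappa^4).
\]
The upper bound is attained by smooth controls that are independent of $f$.
\item \textbf{The size of optimal controls.} If $d=3$, the two terms of $j$ are comparable at every global minimizer. For fixed $\gamma$, the $H^1$ norm of the optimal velocity grows like $\log(1/\kappa)$.
\item \textbf{A polynomial gap between the dimensions.} If $d=2$, then $\inf j\geq c\gamma^{3/7}\kappa^{-2/7}$. We do not claim that this exponent is sharp.
\end{enumerate}

Several tools come from the theory of mixing. Logarithmic limits on mixing and dissipation by Sobolev flows appear in \cite{Leger,BN}. Summation of transport commutators over scales is used in \cite{HS,BCDJ}, and heat-semigroup commutators in \cite{AT}. We need a version for the entropy that is linear in the $L^2$ norm of the scalar. Our mixers use the random-phase shears of Pierrehumbert~\cite{Pierre}; see \cite{BBP,CIS} for enhanced dissipation by time-dependent random flows. The background flow is built from the Mikado fields of \cite{DS}. We prove all the mixing estimates that we use.

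Section~2 fixes the notation and derives a heat balance. Section~3 contains the lower bounds, and Section~4 constructs the controls. Section~5 combines these results.

\section{The continuous optimal control problem}

Let $\Omega\subset\R^d$, $d=2,3$, be bounded, connected, and Lipschitz. We write $\Gamma=\partial\Omega$, $d_\Gamma(x)=\operatorname{dist}(x,\Gamma)$, and $\Omega_s=\{x\in\Omega:d_\Gamma(x)<s\}$. The norm of $L^2(E)$ is $\norm[0,E]{\cdot}$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. We set
\[
\Z:=\{\vv\in[H_0^1(\Omega)]^d:\nabla\cdot\vv=0\},\qquad
D\phi:=\phi-\langle\phi\rangle,\qquad
\osc_E\phi:=\inf_{a\in\R}\norm[0,E]{\phi-a}.
\]
Positive constants $c,C$ never depend on the diffusivity, on $\gamma$, or on the control. The notation $X\asymp Y$ means $cY\leq X\leq CY$.

For $\vv\in\Z$ and $f\in L^2(\Omega)$, the state is the unique $T\in H_0^1(\Omega)$ with
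\begin{equation}\label{eq:state}
\mathcal A(T,\phi):=\kappa(\nabla T,\nabla\phi)+(\vv\cdot\nabla T,\phi)=(f,\phi)\qquad\forall\phi\in H_0^1(\Omega).
\end{equation}
For fixed $f$, this equation is invariant under
\begin{equation}\label{eq:scaling}
(\vv,\kappa,T)\longmapsto(b\vv,b\kappa,T/b),\qquad b>0.
\end{equation}

We use some standard facts about Lipschitz domains. For small $s$, we have $|\Omega_s|\asymp s$, $|\{d_\Gamma<s\}|\leq Cs$, and $|B(x,s)\cap\Omega|\asymp s^d$ for $x\in\Omega$. Moreover,
\begin{align}
\norm[0]{\phi/d_\Gamma}&\leq C\norm[0]{\nabla\phi}&&\forall\phi\in H_0^1(\Omega),\label{eq:hardy0}\\
\int_\Omega d_\Gamma^{-1/2}|D\phi|^2&\leq C\int_\Omega d_\Gamma^{3/2}|\nabla\phi|^2&&\forall\phi\in H^1(\Omega),\label{eq:hardy}\\
\osc_{B(x,s)\cap\Omega}\phi&\leq Cs\norm[0,B(x,Cs)\cap\Omega]{\nabla\phi}&&\forall\phi\in H^1(\Omega).\label{eq:poincare}
\end{align}
The first two follow from the one-dimensional Hardy inequality in boundary charts and Poincar\'e's inequality; see \cite{Kufner}.

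The next lemma says that a nonnegative part of the fluctuation carries the net heat.

\begin{lemma}[Heat balance]\label{lem:balance}
Suppose that $m_f:=|\int_\Omega f|>0$. For every $\kappa>0$ and $\vv\in\Z$ there is a function $u\geq0$ with $\norm[0]u\leq C\norm[0]{DT}$, where $C=C(\Omega,f)$, such that
\begin{equation}\label{eq:balance}
|(u,\vv\cdot\nabla\psi+\kappa\Delta\psi)|\geq m_f/2
\end{equation}
for all compactly supported $\psi\in H^2(\Omega)$ with $0\leq\psi\leq1$ and $\norm[0]{1-\psi}\leq m_f/(4\norm[0]f)$.
\end{lemma}

\begin{proof}
Changing the signs of $f$ and $T$ if necessary, we assume $\langle T\rangle\geq0$. Let
\[
M=\langle T\rangle+8m_f^{-1}\norm[0]f\norm[0]{DT}>0.
\]
Chebyshev's inequality gives $\int_{\{T>M\}}|f|\leq m_f/8$. Define $\beta_n$ by $\beta_n(0)=0$ and $\beta_n'(s)=\min\{1,n(s-M)_+\}$. Testing \eqref{eq:state} with $\beta_n'(T)$ yields $\kappa\int\beta_n''(T)|\nabla T|^2\leq m_f/8$. Testing with $\beta_n'(T)\psi$ then yields
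\[
|\mathcal A(\beta_n(T),\psi)|=\Big|(f,\beta_n'(T)\psi)-\kappa\int_\Omega\beta_n''(T)|\nabla T|^2\psi\Big|\leq m_f/4.
\]
We let $n\to\infty$ and set $u=(M-T)_+=M-T+(T-M)_+$. Then $|\mathcal A(u,\psi)+(f,\psi)|\leq m_f/4$, whereas $|(f,\psi)|\geq3m_f/4$. Integration by parts gives \eqref{eq:balance}. The norm bound follows from $u\leq|DT|+M-\langle T\rangle$.
\end{proof}

\section{Lower bounds for arbitrary controls}

\subsection{Some auxiliary results}

Let $\TT$ be a flat three-dimensional torus containing a neighbourhood of $\overline\Omega$. We regard functions on $\TT$ as periodic functions on $\R^3$, and write $P_t=e^{t\Delta}$ and $U_t=P_tU$. Norms and spatial integrals in this subsection refer to $\TT$. For a nonnegative $U\in L^2(\TT)\setminus\{0\}$, we set
\[
F_t:=|\nabla U_t|^2/U_t.
\]

\begin{lemma}\label{lem:fisher}
For every nonnegative $G\in L^2(\TT)$,
\[
\int_0^\infty\!\!\int G_tF_t\,dx\,dt\leq C\norm[0]G\norm[0]U.
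\]
\end{lemma}

\begin{proof}
We use the Bellman function method for the heat flow. By homogeneity we take $\norm[0]G=\norm[0]U=1$. Replacing $G$ by $G+U$, we may assume $G\geq U$ and $\norm[0]G\leq2$. With $R=G_t/U_t\geq1$, integration by parts and Young's inequality give
\begin{align*}
\frac d{dt}\int G_t^{3/2}U_t^{1/2}
&=\int\Big(\frac14R^{3/2}|\nabla U_t|^2-\frac32R^{1/2}\nabla G_t\cdot\nabla U_t-\frac34R^{-1/2}|\nabla G_t|^2\Big)\\
&\geq\frac18\int G_tF_t-\frac{21}4\int|\nabla G_t|^2.
\end{align*}
We integrate in $t$, using $0\leq\int G_t^{3/2}U_t^{1/2}\leq4$ and $\int_0^\infty\norm[0]{\nabla G_t}^2dt\leq2$.
\end{proof}

\begin{lemma}[Entropy flux across scales]\label{lem:flux}
Let $\vv\in[H^1(\TT)]^3$ and $\bm\tau_t:=P_t(U\vv)-U_t\vv_t$. Then
\[
\int_0^\infty\!\!\int|\bm\tau_t|\,|\nabla\log U_t|\,dx\,\frac{dt}t\leq C\norm[0]U\norm[0]{\nabla\vv}.
\]
\end{lemma}

\begin{proof}
We may assume that $\vv$ is not constant. Let $G=(\mathcal M|\nabla\vv|^{15/8})^{8/15}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Then $|\nabla\vv|\leq G$ and $\norm[0]G\leq C\norm[0]{\nabla\vv}$. Jensen's inequality and the inclusions $B(y,2^j\sqrt s)\subset B(z,2^j\sqrt s+|y-z|)$ give
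\[
|\nabla\vv_s(y)|\leq C(1+|y-z|/\sqrt s)^{8/5}G(z)\qquad\forall y,z\in\R^3.
\]
For $s<t$, averaging over $z\in B(x,\sqrt t)$ yields
\[
|\nabla\vv_s(y)|/G_t(x)\leq C(t/s)^{4/5}(1+|x-y|/\sqrt t)^{8/5}.
\]
Integrating in $x$ against the Gaussian kernel of $P_{t-s}$, we obtain
\begin{equation}\label{eq:maximal}
|\nabla\vv_s|\,P_{t-s}(1/G_t)\leq C(t/s)^{4/5}.
\end{equation}

Differentiating $P_{t-s}(U_s\vv_s)$ in $s$ shows that $\bm\tau_t=2\int_0^tP_{t-s}(\nabla\vv_s\nabla U_s)\,ds$. Since $P_{t-s}U_s=U_t$, the Cauchy--Schwarz and Young inequalities imply
\begin{align*}
|\bm\tau_t||\nabla\log U_t|
&\leq2\int_0^tF_t^{1/2}\big[P_{t-s}(|\nabla\vv_s|^2F_s)\big]^{1/2}ds\\
&\leq\int_0^t\Big[(t/s)^{9/10}G_tF_t+(s/t)^{9/10}G_t^{-1}P_{t-s}(|\nabla\vv_s|^2F_s)\Big]ds.
\end{align*}
Set $\Theta(t)=\int G_tF_t$. By the symmetry of $P_{t-s}$, estimate \eqref{eq:maximal}, and $|\nabla\vv_s|\leq G_s$,
\[
\int|\bm\tau_t||\nabla\log U_t|\leq10\,t\,\Theta(t)+C\int_0^t(s/t)^{1/10}\Theta(s)\,ds.
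\]
The integral of the right-hand side against $dt/t$ is at most $C\int_0^\infty\Theta$. Lemma~\ref{lem:fisher} completes the proof.
\end{proof}

\subsection{Lower bounds in three and two dimensions}

\begin{theorem}\label{thm:lower3}
Let $d=3$ and $\int_\Omega f\neq0$. There are $c,\theta_0>0$, depending only on $\Omega$ and $f$, such that every $\vv\in\Z$ with $\kappa\norm[0]{DT}\leq\theta_0$ satisfies
\[
\norm[0]{DT}\norm[0]{\nabla\vv}\geq c\log^2\big(\kappa\norm[0]{DT}\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:scaling} we assume $\norm[0]{DT}=1$, so that $\kappa$ is small. Set $N=\log(1/\kappa)$. We may assume $\norm[0]{\nabla\vv}\leq N^2$. We extend $\vv$ and the function $u$ of Lemma~\ref{lem:balance} by zero to $\TT$, and define
\[
s=\kappa^{1/8},\qquad\Lambda=\kappa^{-1/32},\qquad
\zeta=\Lambda\min\{1,(2-d_\Gamma/s)_+\},\qquad U=u+\zeta.
\]
The term $\zeta$ makes $U$ large on both sides of $\Gamma$ at negligible cost. Indeed, $\Lambda s^{1/2}=\kappa^{1/32}$ and \eqref{eq:hardy0} give
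\begin{equation}\label{eq:zeta}
\norm[0,\TT]U\leq C,\qquad\norm[L^1]{\vv\cdot\nabla\zeta}\leq C\kappa^{1/32}N^2.
\end{equation}

Choose a smooth nondecreasing $\beta$ with $\beta=0$ on $[0,\Lambda^{1/2}]$, $\beta=1$ on $[\Lambda/2,\infty)$, and $\beta'(z)\leq C/(Nz)$. For $\kappa^{1/2}\leq t\leq\kappa^{1/3}$, set $\phi=P_t(\beta(U_t))$. Then
\[
0\leq\phi\leq1,\qquad\norm[0]\phi\leq C\Lambda^{-1/2},\qquad\kappa\norm[0]{\Delta\phi}\leq C\kappa/t\leq C\kappa^{1/2}.
\]
Because $s^2/t\geq\kappa^{-1/12}$, we have $U_t\geq\Lambda/2$ where $d_\Gamma\leq s/2$. By Gaussian decay, $1-\phi$ and its first two derivatives are then $O(\kappa^2)$ where $d_\Gamma\leq s/4$.

Let $\chi\in C_c^\infty(\Omega)$ be a cutoff equal to one on $\Omega\setminus\Omega_{s/4}$, with $|\nabla^k\chi|\leq Cs^{-k}$. The function $\psi=\chi(1-\phi)$ differs from $1-\phi$ by $O(\kappa)$ in $W^{2,\infty}(\Omega)$, and it is admissible in Lemma~\ref{lem:balance}. Combining \eqref{eq:balance}, \eqref{eq:zeta}, and $\int\zeta\vv\cdot\nabla\phi=-\int\phi\vv\cdot\nabla\zeta$, we find for small $\kappa$ that
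\[
\frac{m_f}4\leq\Big|\int_\TT U\vv\cdot\nabla\phi\Big|=\Big|\int_\TT P_t(U\vv)\cdot\nabla\beta(U_t)\Big|.
\]
Since $\vv_t$ is divergence-free, $\int_\TT U_t\vv_t\cdot\nabla\beta(U_t)=0$. Hence
\[
\frac{m_f}4\leq\frac CN\int_\TT|\bm\tau_t||\nabla\log U_t|.
\]
The range of $t$ has measure $N/6$ with respect to $dt/t$. Lemma~\ref{lem:flux} therefore gives $N^2\leq C\norm[0]{\nabla\vv}$.
\end{proof}

In the plane, the stream function provides a stronger obstruction.

\begin{theorem}\label{thm:lower2}
Let $d=2$ and $\int_\Omega f\neq0$. There is $c=c(\Omega,f)>0$ such that every $\vv\in\Z$ satisfies
\[
\kappa\norm[0]{DT}\geq c\big(1+\kappa^{-1}\norm[0]{\nabla\vv}\big)^{-3/4}.
\]
\end{theorem}

\begin{proof}
Set $Y=\norm[0]{\nabla\vv}$. The extension of $\vv$ by zero equals $\nabla^\perp\Psi$ for a continuous $\Psi\in H^2_{\rm loc}(\R^2)$. On the finitely many components of $\R^2\setminus\overline\Omega$, this function takes constant values $a_1,\dots,a_n$. Let $\eta>0$, and let $\Psi_i$ be $\Psi-a_i$ truncated at $\pm2\eta$. For $p=2,4$, integration by parts and Sobolev's inequality give
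\begin{equation}\label{eq:strip}
\int_{\{|\Psi-a_i|<2\eta\}}|\nabla\Psi|^p=-\int_\Omega\Psi_i\,\nabla\cdot(|\nabla\Psi|^{p-2}\nabla\Psi)\leq C\eta Y^{p-1}.
\end{equation}

Choose a smooth $g:\R\to[0,1]$ with $|g^{(k)}|\leq C\eta^{-k}$ that vanishes within distance $\eta$ of $\{a_1,\dots,a_n\}$ and equals one at distances at least $2\eta$. Fix a cutoff $\chi\in C_c^\infty(\Omega)$ that is admissible in Lemma~\ref{lem:balance}. Then $\psi=\chi+(1-\chi)g(\Psi)$ is also admissible, and $\vv\cdot\nabla\psi=(1-g(\Psi))\vv\cdot\nabla\chi$. By \eqref{eq:strip},
\[
\norm[0]{\vv\cdot\nabla\psi}\leq C(\eta Y)^{1/2},\qquad\norm[0]{\Delta\psi}\leq C(1+Y/\eta)^{3/2}.
\]
We take $\eta=\kappa(1+Y/\kappa)^{1/2}$ and apply \eqref{eq:balance}.
\end{proof}

\section{Construction of the controls and state estimates}

In this section $d=3$, the diffusivity is denoted by $\nu$, and $N=\log(1/\nu)$. We first construct a time-dependent planar flow that removes high frequencies. Treating time as the third coordinate turns it into a steady mixer. We then distribute such mixers through $\Omega$.

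\subsection{Shears with random phases}

Let $\TT^2=(\R/2\pi\mathbb Z)^2$ and $e_k(y)=e^{ik\cdot y}$. We denote by $\Pi_K$ the projection onto the modes with $|k|_\infty\leq K$.

\begin{lemma}\label{lem:shears}
Let $I$ be an open interval with $|I|\leq1$, and let $0<\sigma<1$. There are $K,C,\nu_0>0$ with the following property. For $0<\nu\leq\nu_0$ there is $H\in C_c^\infty(\TT^2\times I)$ with
\begin{equation}\label{eq:Hbounds}
|H|+|\nabla_yH|\leq\sigma,\qquad|\partial_tH|+|\nabla_{y,t}\nabla_yH|\leq CN,
\end{equation}
such that the solution operator $\mathcal P$ over $I$ of $\partial_t\eta+\nabla_y^\perp H\cdot\nabla_y\eta=\nu\Delta_y\eta$ satisfies
\[
\norm[L^2\to L^2]{\mathcal P(1-\Pi_K)}\leq\sigma.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the flow.} A horizontal step of duration $h$ and amplitude $a$ has velocity $a\zeta_h(t)\sin(\lambda y_2+\varphi)\bm e_1$. Here $\zeta_h(t)=h^{-1}\zeta(t/h)$ for a fixed $0\leq\zeta\in C_c^\infty(0,1)$ of integral one, and $t$ is measured from the start of the step. A vertical step has the coordinates interchanged. All steps have independent uniform phases $\varphi$.

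For large absolute constants $A$ and $C_1$, set
\[
n=\lceil2\log_2(1/\nu)\rceil,\quad h_0=\frac{|I|}{12(n+2)},\quad
\lambda=\Big\lceil\frac{C_1A}{\sigma h_0}\Big\rceil,\quad a_1=\frac{\sigma|I|}{C_1}.
\]
A \emph{block} consists of $n+2$ steps of duration $h_0$. The first has amplitude zero. The others have amplitude $A/\lambda$ and alternate in direction. A \emph{long pair} is a horizontal step followed by a vertical step, each of duration $|I|/20$ and amplitude $a_1$. We fill $I$ with six blocks separated by five long pairs. Since $\lambda\asymp N$, the bounds \eqref{eq:Hbounds} hold for all phases.

\emph{Step 2: a single step.} Let $\bm b$ be a planar Brownian motion with generator $\nu\Delta$. Define $R\geq0$ and $\vartheta$ by $Re^{i\vartheta}=\int_0^h\zeta_h(h-s)e^{i\lambda b_2(s)}ds$. By the Feynman--Kac formula, the solution operator of a horizontal step is
\[
S\eta(y)=\EE_b\,\eta\big(y+\bm b(h)-aR\sin(\lambda y_2+\varphi+\vartheta)\bm e_1\big).
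\]
Expanding in Bessel functions, we obtain
\[
Se_k=\sum_{m\in\mathbb Z}e^{im\varphi}s_{k,m}e_{k+m\lambda\bm e_2},\qquad
s_{k,m}=e^{-\nu hk_1^2}\,\EE_b\big[e^{ik_2b_2(h)+im\vartheta}J_m(-aRk_1)\big].
\]
Define the matrix $p$ by $p(k,k+m\lambda\bm e_2)=|s_{k,m}|^2$, with all other entries zero. Orthogonality in $\varphi$ gives
\begin{equation}\label{eq:chain}
\EE_\varphi|\widehat{S\eta}(k')|^2=\sum_k|\widehat\eta(k)|^2p(k,k').
\end{equation}
Thus the expected squared Fourier coefficients evolve by the product of the matrices of the steps. Since $\sum_mJ_m^2=1$, row $k$ of $p$ has sum at most $e^{-2\nu hk_1^2}$.

We claim that, for $k_1\neq0$, $0<a\leq1$, $r\geq1$, and small $\nu$,
\begin{equation}\label{eq:spread}
\sup_{m_0}\sum_{|m-m_0|\leq r}|s_{k,m}|^2\leq C_0\Big(\frac r{a|k_1|}\Big)^{1/2},
\end{equation}
where $C_0$ is absolute. Esseen's inequality~\cite{Esseen} bounds the mass that a probability law gives to an interval of length $2r$ by $Cr\int_{-1/r}^{1/r}|\widehat\mu|$, where $\widehat\mu$ is its characteristic function. For the law $(J_m(z)^2)_m$, Graf's formula gives $\widehat\mu(x)=J_0(2z\sin(x/2))$. Since $|J_0(x)|\leq C|x|^{-1/2}$, this mass is at most $C(r/|z|)^{1/2}$. By Jensen's inequality, this controls the contribution of the event $R\geq1/2$.

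The event $R<1/2$ requires $\lambda\sup_{s\leq h}|b_2(s)|>1$, so it has probability at most $2\nu h\lambda^2$. Its contribution is at most
\[
2\nu h\lambda^2e^{-2\nu hk_1^2}\leq C\nu^{3/4}\lambda^2|k_1|^{-1/2}\leq|k_1|^{-1/2}.
\]
This proves \eqref{eq:spread}.

\emph{Step 3: a block.} Let $q$ be the product of the matrices in a block. It preserves each coset $\Xi$ of $\lambda\mathbb Z^2$. We claim that, uniformly in $\Xi$,
\begin{equation}\label{eq:block}
\sum_{k,k'\in\Xi}q(k,k')\leq1+o(1)\qquad\text{as }\nu\to0.
\end{equation}

First let $\Xi=\lambda\mathbb Z^2$. The constant mode contributes one. On the modes $k=\lambda j$ with $j\neq0$, the matrices define a Markov chain with killing. Let $z=|j_1|$ before a horizontal step and $z=|j_2|$ before a vertical step, and let $z'$ be the corresponding quantity before the following step. Set $\mathcal V(0)=2$ and $\mathcal V(z)=z^{-1/4}$ for $z\geq1$, and let $\mathcal V=0$ after killing.

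If $z=0$, the step does not change $j$. Then $z'\geq1$ and $\mathcal V(z')\leq\mathcal V(z)/2$. If $z\geq1$, then \eqref{eq:spread} gives
\[
\EE\mathcal V(z')\leq C\sum_{l\geq0}2^{-l/4}\min\Big\{1,\Big(\frac{2^l}{Az}\Big)^{1/2}\Big\}\leq C(Az)^{-1/4}\leq\frac12\mathcal V(z),
\]
once $A$ is fixed large enough. After $n$ alternating steps, therefore, $\EE\mathcal V\leq2^{1-n}\leq2\nu^2$.

Since $h_0\lambda^2\geq1$, the chain survives the last step with probability at most $e^{-2\nu z^2}\leq\nu^{-1/8}\mathcal V(z)$. It survives the initial step with probability at most $e^{-2\nu|j|^2}$, and these numbers have sum at most $C/\nu$. The nonconstant modes thus contribute at most $C\nu^{7/8}$ to \eqref{eq:block}.

For a general coset $\Xi=\xi+\lambda\mathbb Z^2$, the sum in \eqref{eq:block} is the expected squared Hilbert--Schmidt norm of the block operator on the span of $\{e_k:k\in\Xi\}$. For fixed phases, that operator has a nonnegative kernel $B(y,y')$ and commutes with translations by $(2\pi/\lambda)\mathbb Z^2$. On one period cell, its restriction has the kernel $\sum_xB(y,y'+x)e^{i\xi\cdot x}$, where $x$ runs over these translations of $\TT^2$. The modulus of this kernel is largest for $\xi=0$. This proves \eqref{eq:block}.

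\emph{Step 4: the full flow.} Represent each coset by a vector $\xi$ with $|\xi|_\infty\leq\lambda/2$. In a long pair, the initial and final modes determine the intermediate mode. By \eqref{eq:spread}, all entries of the matrix of a long pair within the coset of $\xi\neq0$ are therefore at most $C_0(a_1|\xi|_\infty)^{-1/2}$. Together with \eqref{eq:block}, this shows that the cosets with $|\xi|_\infty>K$ contribute at most
\[
\sum_{|\xi|_\infty>K}2^6C_0^5(a_1|\xi|_\infty)^{-5/2}\leq Ca_1^{-5/2}K^{-1/2}
\]
to $\EE\norm[\rm HS]{\mathcal P(1-\Pi_K)}^2$. We fix $K$ so that this is at most $\sigma^2/2$.

If $|\xi|_\infty\leq K$, every step of a block has $s_{\xi,0}=1+O(K^2\lambda^{-2}+K\nu^{1/2})$. There are $O(N)$ steps, so $q(\xi,\xi)\to1$. By \eqref{eq:block}, the other rows of $q$ in this coset have total sum $o(1)$. The later steps do not increase row sums. These finitely many cosets therefore contribute $o(1)$.

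For small $\nu$ the expectation is at most $\sigma^2$, so some choice of phases has the required property.
\end{proof}

\subsection{A static mixer}

Write $x=(y,t)\in\R^2\times\R$. For $0<t_0<1$, divide $(0,t_0)$ into seven equal consecutive intervals $I_1,\dots,I_7$, and set
\[
Q=(-3,3)^2\times(0,t_0),\qquad S=(-2,2)^2,\qquad\Sigma=S\times I_3.
\]

\begin{lemma}[Static mixer]\label{lem:mixer}
For all $t_0,\tau\in(0,1)$ there are $C,\nu_0>0$ with the following property. For $0<\nu\leq\nu_0$ there is a divergence-free $\bm w\in[C_c^\infty(Q)]^3$ with $|\bm w|\leq1/40$ and $|\nabla\bm w|\leq CN$, such that
\begin{equation}\label{eq:mixer}
\osc_\Sigma u\leq C\big(\nu^{1/2}\norm[0,Q]{\nabla u}+\norm[0,Q]s\big)+\tau\osc_Qu
\end{equation}
whenever $u\in H^1(Q)$, $s\in L^2(Q)$, and $(\bm e_3+\bm w)\cdot\nabla u=\pm\nu\Delta u+s$.
\end{lemma}

\begin{proof}
\emph{Step 1: the field.} Fix cutoffs $\chi,\chi_1\in C_c^\infty((-3,3)^2)$ with $\chi=1$ on $[-5/2,5/2]^2$ and $\chi_1=1$ near the support of $\chi$. We also regard them as functions on $\TT^2$. We take $\bm w=(\nabla_y^\perp(\chi_1H),0)$, where $H$ is defined as follows.

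On $I_1,I_3,I_5,I_7$, we set $H=0$. On $I_6$, we use Lemma~\ref{lem:shears} with a small $\sigma$, which determines $K$. On $I_2$, we set $H(y,t)=-H(y,t_0-t)$. On $I_4$, we use one horizontal and one vertical step, with zero phases, amplitude $a$, and an integer frequency $\lambda_1$ independent of $\nu$.

We fix $a=a(t_0)\leq1/4$ so small that $|\bm w|\leq1/40$ on $I_4$ for every $\lambda_1$. Next we will choose $\sigma$, and finally $\lambda_1$. For small $\sigma$, the stated bounds on $\bm w$ hold. The flow across $I_4$ maps $y\in S$ to
\[
\Phi(y)=y+a\big(\sin\lambda_1y_2,\ \sin(\lambda_1y_1+\lambda_1a\sin\lambda_1y_2)\big).
\]
In the rest of the proof, $C$ depends only on $t_0$. We normalize $u$ to have mean zero and $\norm[0,Q]u=1$, and set $\mathcal D=\nu^{1/2}\norm[0,Q]{\nabla u}+\norm[0,Q]s$.

\emph{Step 2: high frequencies.} We claim that
\begin{equation}\label{eq:high}
\norm[0,\TT^2\times(I_3\cup I_5)]{(1-\Pi_K)(\chi u)}\leq C(\mathcal D+\nu^{1/2}+\sigma).
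\end{equation}
Let $g=1_{I_5}(1-\Pi_K)(\chi u)$. Starting from zero at the beginning of $I_5$, solve
\[
\partial_t\eta+\nabla_y^\perp H\cdot\nabla_y\eta-\nu\Delta_y\eta=g\qquad\text{on }\TT^2.
\]
Testing with $\eta$ and with $\partial_t\eta$ gives $\norm\eta+\nu^{1/2}\norm{\nabla_{y,t}\eta}\leq C\norm g$, where the norms are those of $L^2$ in $(y,t)$. At the end of $I_5$ we have $\Pi_K\eta=0$. Lemma~\ref{lem:shears} therefore gives $\norm[0,\TT^2\times I_7]\eta\leq C\sigma\norm g$.

Let $\zeta(t)$ decrease smoothly from one to zero across $I_7$. Extended by zero, $\zeta\chi\eta$ belongs to $H_0^1(Q)$, and
\[
(\bm e_3+\bm w)\cdot\nabla(\zeta\chi\eta)=\chi g+\nu\zeta\chi\Delta_y\eta+\zeta'\chi\eta+\zeta\eta\,\bm w\cdot\nabla\chi.
\]
We integrate this identity against $u$. By the equation for $u$, the left-hand side is bounded by $C\mathcal D\norm g$. The first term on the right gives $\norm g^2$. After integration by parts, the second is bounded by $C(\mathcal D+\nu^{1/2})\norm g$. The last two are bounded by $C\sigma\norm g$. This proves \eqref{eq:high} on $I_5$. The reflection $t\mapsto t_0-t$ proves it on $I_3$.

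\emph{Step 3: low frequencies.} Suppose that no constants make \eqref{eq:mixer} true for these fields. Then there are $\nu_n\to0$ and normalized solutions $u_n$ with $\mathcal D_n\to0$ and $\osc_\Sigma u_n>\tau$. We pass to a weak limit in $L^2(Q)$.

From $I_3$ to $I_5$ the field is independent of $n$, and the limit solves the transport equation. It therefore equals $u^-(y)$ on $I_3$ and $u^+(y)$ on $I_5$, where $u^+\circ\Phi=u^-$ on $S$. Let $p^\pm=\Pi_K(\chi u^\pm)$. By \eqref{eq:high}, $\norm[0,\TT^2]{\chi u^\pm-p^\pm}\leq C\sigma$. Since $\Phi$ preserves area and $\chi=1$ on $S\cup\Phi(S)$,
\begin{equation}\label{eq:match}
\norm[0,S]{p^+\circ\Phi-p^-}\leq C\sigma.
\end{equation}

The derivative of each Fourier coefficient of $\chi u_n$ tends to zero in $H^{-1}(I_3)$. Each coefficient thus converges strongly in $L^2(I_3)$, and \eqref{eq:high} implies
\begin{equation}\label{eq:strong}
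\limsup_n\norm[0,\Sigma]{u_n-p^-}\leq C\sigma.
\end{equation}

The $C^1$ norms of $p^\pm$ are bounded in terms of $K$ and $t_0$. If $y$ is uniformly distributed on a square of side $2\pi/\lambda_1$, the two phases in $\Phi(y)$ are independent and uniform modulo $2\pi$. The displacement $\Phi(y)-y$ then has density at least $(\pi a)^{-2}$ on $(-a,a)^2$. We divide $S$ into such squares, up to a set of area $O(1/\lambda_1)$, and freeze the slow variable in each. For $\lambda_1$ large in terms of $K$, $t_0$, and $\sigma$, estimate \eqref{eq:match} gives
\[
\int_S\int_{(-a,a)^2}|p^+(y+z)-p^-(y)|^2\,dz\,dy\leq C\sigma^2.
\]
If $|y-y'|_\infty<a$, the squares of half-width $a$ around $y$ and $y'$ overlap in area at least $a^2$. Hence the integral of $|p^-(y)-p^-(y')|^2$ over such pairs in $S\times S$ is at most $C\sigma^2$. Chaining a fixed number of overlapping squares yields $\osc_Sp^-\leq C\sigma$. By \eqref{eq:strong}, $\tau\leq C\sigma$. This is a contradiction if $\sigma$ was chosen small enough.
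\end{proof}

\subsection{The velocity field}

Set
\[
\delta=\nu^{2/3},\qquad\rho=\max\{d_\Gamma,\delta\}.
\]
Let $\alpha>0$ be small. Until $\alpha$ is fixed in Lemma~\ref{lem:green}, constants $C$ are independent of $\alpha$, while constants $C_\alpha$ may depend on it.

Choose a maximal family of points $x_i\in\Omega$ for which the balls $B(x_i,\ell_i/5)$ are disjoint, where $\ell_i=\alpha\rho(x_i)$. This family is finite. Since $\rho$ is $1$-Lipschitz, the balls $B(x_i,\ell_i/2)$ cover $\Omega$. For small $\alpha$, any fixed dilates of these balls have bounded overlap, and the radii of intersecting dilates have ratio $1+O(\alpha)$. Put $B_i=B(x_i,\ell_i)\cap\Omega$.

Take a partition of unity $\{\varphi_i\}$ on $\Omega$ subordinate to the balls $B(x_i,3\ell_i/4)$, with $|\nabla\varphi_i|\leq C/\ell_i$. Set $\overline u=\sum_i\varphi_iu_i$, where $u_i$ is the mean of $u$ on $B_i$. We call a positive Lipschitz function $\omega$, defined in a ball containing $\overline\Omega$, a \emph{weight} if $|\nabla\log\omega|\leq3/\rho$.

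If $\varphi_i\varphi_j\not\equiv0$ in $\Omega$, then $|B_i\cap B_j|\geq c\ell_i^3$, and hence $\ell_i^{3/2}|u_i-u_j|\leq C(\osc_{B_i}u+\osc_{B_j}u)$. Every weight therefore satisfies
\begin{equation}\label{eq:average}
\int_\Omega\omega\big(|u-\overline u|^2+\alpha^2\rho^2|\nabla\overline u|^2\big)\leq C\,\mathcal O_\omega(u),\qquad
\mathcal O_\omega(u):=\sum_i\omega(x_i)(\osc_{B_i}u)^2.
\end{equation}

\begin{proposition}\label{prop:field}
For all sufficiently small $\alpha$ and $\nu$ there is a divergence-free $\vv\in[C_c^\infty(\Omega)]^3$ with
\begin{equation}\label{eq:vbounds}
\vv=\bm0\ \text{ in }\Omega_{2\delta},\qquad|\vv|\leq C\rho^{1/2},\qquad|\nabla\vv|\leq C_\alpha N\rho^{-1/2},
\end{equation}
that has the following property. If $u\in H^1(\Omega)$ and $\pm\vv\cdot\nabla u-\nu\Delta u=s\in L^2(\Omega)$, then every weight satisfies
\begin{equation}\label{eq:key}
\mathcal O_\omega(u)\leq C\alpha\int_\Omega\omega\big(\nu\rho^{1/2}|\nabla u|^2+\rho s^2\big).
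\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a background flow without zeros.} Choose smooth periodic functions $\phi_1,\phi_2,\phi_3$ on $\R^3$ with mean one and disjoint supports, such that $\phi_j$ is independent of $x_j$. They can be supported in thin tubes around skew lines. The field
\[
\bm W=(\phi_1-1,\phi_2-1,\phi_3-1)
\]
is divergence-free and has mean zero. Thus $\bm W=\nabla\times\bm\Psi$ with $\bm\Psi$ smooth and periodic. At each point, at least two components of $\bm W$ equal $-1$. Any two values of $\bm W$ therefore share a component equal to $-1$.

Using a regularized distance~\cite{Stein}, choose a smooth partition of unity $\{\chi_k\}$ on $\Omega$ such that $d_\Gamma\asymp2^{-k}$ on the support of $\chi_k$, $|\nabla^j\chi_k|\leq C_j2^{jk}$, and at most two members are nonzero at any point. Set
\[
\bm V=\nabla\times\sum_k\Lambda^{-1}2^{-3k/2}\chi_k(x)\bm\Psi(\Lambda2^kx),
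\]
where the sum is over those $k$ for which $\chi_k$ vanishes on $\Omega_{2\delta}$. Then
\[
\bm V=\sum_k2^{-k/2}\chi_k\bm W(\Lambda2^kx)+O(\Lambda^{-1}\rho^{1/2}).
\]
We fix $\Lambda$ large. The shared component gives $|\bm V|\geq c\rho^{1/2}$ where $d_\Gamma\geq C\delta$. Also, $|\nabla^j\bm V|\leq C\rho^{1/2-j}$ for $j\leq2$.

\emph{Step 2: inserting the mixers.} We choose $t_0$, $\tau$, and $\nu_*\leq1$ below, in this order and independently of $\alpha$. Call an index $i$ \emph{active} if $\nu\leq\nu_*\ell_i\rho(x_i)^{1/2}$. In that case $d_\Gamma(x_i)\geq\alpha^{-2/3}\delta$, so $|\bm V(x_i)|\asymp\rho(x_i)^{1/2}$.

Around an active point we use rotated coordinates $(y,t)$ with origin $x_i$, length unit $\ell_i$, velocity unit $|\bm V(x_i)|$, and third axis along $\bm V(x_i)$. Hats denote rescaled quantities. Then
\[
c\nu\leq\widehat\nu=\frac\nu{\ell_i|\bm V(x_i)|}\leq C\nu_*,\qquad
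\norm[C^2(B(0,10))]{\widehat{\bm V}-\bm e_3}\leq C\alpha.
\]
For $b_i\in[-3,-2]$, define in these coordinates
\[
Q_i=Q+b_i\bm e_3,\qquad\Sigma_i=\Sigma+b_i\bm e_3,\qquad Q_i'=(-4,4)^2\times(b_i-t_0,b_i+2t_0).
\]

Let $n_0\geq1$ bound the number of balls $B(x_j,10\ell_j)$ that meet a given one, and take $t_0=1/(8n_0)$. The axes of neighbouring active points differ by an angle $O(\alpha)$. For small $\alpha$, each neighbouring box $Q_j'$ thus lies in a horizontal slab of thickness $4t_0$ in the coordinates of $i$. It excludes a set of values $b_i$ of length at most $7t_0$. We can therefore choose the $b_i$ successively so that the boxes $Q_i'$ are disjoint in $\Omega$.

By the Poincar\'e lemma, $\widehat{\bm V}-\bm e_3=\nabla\times\bm a_i$ on $B(0,10)$, with $\norm[C^2]{\bm a_i}\leq C\alpha$. Let $\eta_i\in C_c^\infty(Q_i')$ be a translate of a fixed cutoff, equal to one on $Q_i$. Inside $Q_i'$ we set
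\[
\widehat\vv=\widehat{\bm V}-\nabla\times(\eta_i\bm a_i)+\bm w(\cdot-b_i\bm e_3).
\]
Here $\bm w$ is given by Lemma~\ref{lem:mixer} for $t_0$, $\tau$, and the diffusivity $\widehat\nu$, which is possible for small $\nu_*$. Outside the boxes we set $\vv=\bm V$. Then \eqref{eq:vbounds} holds, and $\widehat\vv$ is exactly the translated mixer flow in $Q_i$. For small $\alpha$, in the coordinates of every active index,
\begin{equation}\label{eq:cone}
|\widehat\vv-\bm e_3|\leq1/20\qquad\text{on }B(0,10).
\end{equation}

\emph{Step 3: a local estimate.} In these coordinates the equation reads $\widehat\vv\cdot\nabla u=\pm\widehat\nu\Delta u+\widehat s$, where $|\widehat s|=\ell_i|s|/|\bm V(x_i)|$. Let
\[
\varphi(y,t)=e^{-2t}\zeta_1(t)\zeta_2(t)\zeta_3(|y|+t/10).
\]
The smooth function $\zeta_1$ increases from zero to one across $b_i+I_3$. The smooth functions $\zeta_2$ and $\zeta_3$ decrease from one to zero across $(1,2)$ and $(6/5,3/2)$, respectively. Then $\varphi\in C_c^\infty(B(0,10))$ and $\varphi\geq c$ on $B(0,1)$. By \eqref{eq:cone},
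\[
\widehat\vv\cdot\nabla\varphi\leq-\varphi+C1_{\Sigma_i}.
\]
Let $z$ be $u$ minus its mean on $\Sigma_i$. Testing with $z\varphi$ gives
\[
-\frac12\int z^2\,\widehat\vv\cdot\nabla\varphi=\pm\widehat\nu\int\Big(\frac12z^2\Delta\varphi-\varphi|\nabla z|^2\Big)+\int\widehat sz\varphi.
\]
We apply Young's inequality, the bound $\norm[0,B(0,10)]z\leq C\osc_{B(0,10)}u$, and \eqref{eq:mixer}. The time unit is $\ell_i/|\bm V(x_i)|\asymp\alpha\rho(x_i)^{1/2}$. With $B_i^*=B(x_i,10\ell_i)$, the result in the original variables is
\begin{equation}\label{eq:local}
(\osc_{B_i}u)^2\leq C(\tau)\,\alpha\int_{B_i^*}\big(\nu\rho^{1/2}|\nabla u|^2+\rho s^2\big)+C(\tau^2+\nu_*)(\osc_{B_i^*}u)^2.
\end{equation}
The last constant is independent of $\tau$ and $\nu_*$.

\emph{Step 4: summation.} Chaining the boundedly many $B_j$ that meet $B_i^*$ gives $(\osc_{B_i^*}u)^2\leq C\sum_j(\osc_{B_j}u)^2$. If $i$ is not active, then $\ell_i^2\leq\alpha\nu\rho(x_i)^{1/2}/\nu_*$, and \eqref{eq:poincare} gives
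\[
(\osc_{B_i}u)^2\leq C\nu_*^{-1}\alpha\int_{B(x_i,C\ell_i)\cap\Omega}\nu\rho^{1/2}|\nabla u|^2.
\]
We multiply these estimates by $\omega(x_i)$ and sum over $i$. A weight varies by a bounded factor on each ball involved. For $\tau$ and $\nu_*$ small, the last terms in \eqref{eq:local} are absorbed on the left. This proves \eqref{eq:key}.
\end{proof}

\subsection{State estimates}

Let $\vv$ be the field just constructed. We take $\omega=\rho^{-1/2}$ in \eqref{eq:average} and \eqref{eq:key}, and apply \eqref{eq:hardy} to $\overline u$. For $u$ and $s$ as in Proposition~\ref{prop:field}, this gives
\begin{equation}\label{eq:gap}
\int_\Omega\rho^{-1/2}|Du|^2\leq C_\alpha\int_\Omega\big(\nu|\nabla u|^2+\rho^{1/2}s^2\big).
\end{equation}

To treat the heat lost at the wall, we introduce auxiliary problems with an insulated boundary. For $g\in L^2(\Omega)$, let $u=\mathcal R_\pm g\in H^1(\Omega)$ solve
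\[
\nu(\nabla u,\nabla\phi)\pm(\vv\cdot\nabla u,\phi)+(u,\phi)=(g,\phi)\qquad\forall\phi\in H^1(\Omega).
\]
The operators $\mathcal R_\pm$ are mutually adjoint and preserve nonnegativity. Testing with $u$ and using \eqref{eq:gap}, we get $\int\rho^{-1/2}u^2\leq C_\alpha[(g,u)+\int\rho^{1/2}g^2]$. Hence
\begin{equation}\label{eq:resolvent}
(g,\mathcal R_\pm g)+\int_\Omega\rho^{-1/2}|\mathcal R_\pm g|^2\leq C_\alpha\int_\Omega\rho^{1/2}g^2.
\end{equation}

\begin{lemma}[A source at the wall]\label{lem:green}
There is a choice of $\alpha$, depending only on $\Omega$, for which the following holds. Let $y\in\Gamma$, and let $g\geq0$ vanish outside $B(y,3\delta)$ and satisfy $\norm[0]g\leq\delta^{-3/2}$. Set $r=\delta+|x-y|$ and $\omega=r^{5/2}\rho^{-1/2}$. Then $G=\mathcal R_+g$ satisfies
\[
\int_\Omega\omega G^2\leq CN.
\]
\end{lemma}

\begin{proof}
Since $\rho\leq r$, the function $\omega$ is a weight and $\omega\geq r^2$. Set $Z=\int_\Omega r^2G^2$.

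\emph{Step 1: oscillations.} By \eqref{eq:resolvent}, $(g,r^{5/2}G)\leq C_\alpha$. We test the equation for $G$ with $r^{5/2}G$. Since $|\vv|\leq Cr^{1/2}$ and $\nu\leq r^{3/2}$,
\[
\nu\int_\Omega r^{5/2}|\nabla G|^2\leq C_\alpha+C\int_\Omega\big(|\vv|r^{3/2}+\nu r^{1/2}\big)G^2\leq C_\alpha+CZ.
\]
Now apply \eqref{eq:key} with $s=g-G$. As $\omega\rho\leq r^3$, we obtain
\begin{equation}\label{eq:Gosc}
\mathcal O_\omega(G)\leq C\alpha Z+C_\alpha.
\end{equation}
Inequality \eqref{eq:hardy}, applied to $r^{5/4}\overline G$, gives
\[
\int_\Omega\omega\overline G^2\leq C\int_\Omega\big(\omega\rho^2|\nabla\overline G|^2+r^2\overline G^2\big).
\]
Together with \eqref{eq:average} and \eqref{eq:Gosc}, this yields
\begin{equation}\label{eq:Ggain}
\int_\Omega\omega G^2\leq C_\alpha(Z+1).
\end{equation}

\emph{Step 2: local averages.} Fix $i$ and let $\phi=\mathcal R_-1_{B_i}$. By \eqref{eq:resolvent}, $\int_{B_i}\phi^2\leq C_\alpha\rho(x_i)|B_i|$. Hence $\phi\leq M:=C_\alpha\rho(x_i)^{1/2}$ on a set $E\subset B_i$ with $|E|\geq|B_i|/2$.

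The function $\phi'=\mathcal R_-1_E$ satisfies $0\leq\phi'\leq\phi$, so $(\phi'-M)_+$ vanishes on $E$. Testing the equation for $\phi'$ with this function shows that $\phi'\leq M$ throughout $\Omega$. Since $\int g\leq C$, it follows that $\int_EG=(g,\phi')\leq CM$. Consequently,
\begin{equation}\label{eq:Gmean}
\int_{B_i}G^2\leq C(\osc_{B_i}G)^2+\frac{CM^2}{|B_i|}\leq C(\osc_{B_i}G)^2+C_\alpha\int_{B_i}\rho^{-5}.
\end{equation}

\emph{Step 3: absorption.} Let $0<\vartheta<1$. Where $\rho<\vartheta r$, we have $r^2\leq\vartheta^{1/2}\omega$ and use \eqref{eq:Ggain}. On the sets $B_i$ that meet $\{\rho\geq\vartheta r\}$, we use \eqref{eq:Gmean} and \eqref{eq:Gosc}. This gives
\[
Z\leq C_\alpha\vartheta^{1/2}(Z+1)+C\alpha Z+C_\alpha+C_\alpha\vartheta^{-5}\int_\Omega r^{-3}.
\]
We fix $\alpha$ with $C\alpha\leq1/4$, and then $\vartheta$ with $C_\alpha\vartheta^{1/2}\leq1/4$. Since $\int_\Omega r^{-3}\leq CN$, we obtain $Z\leq CN$. Estimate \eqref{eq:Ggain} completes the proof.
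\end{proof}

\begin{theorem}[Controls for all sources]\label{thm:upper}
Let $d=3$. For every sufficiently small $\nu$ there is a smooth, compactly supported $\vv_\nu\in\Z$ such that, for every $f\in L^2(\Omega)$, the state with diffusivity $\nu$ satisfies
\[
\norm[0]{\nabla\vv_\nu}\leq CN^{3/2},\qquad\norm[0]{DT}\leq CN^{1/2}\norm[0]f.
\]
If $\int_\Omega f=0$, then $\norm[0]{DT}\leq C\norm[0]f$. The constants depend only on $\Omega$.
\end{theorem}

\begin{proof}
We use the field of Proposition~\ref{prop:field}, with $\alpha$ as in Lemma~\ref{lem:green}. Its gradient bound follows from \eqref{eq:vbounds} and $\int_\Omega\rho^{-1}\leq CN$.

Let $\norm[0]f=1$ and $\mathcal E=1+\nu\norm[0]{\nabla T}^2=1+(f,T)$. By \eqref{eq:gap}, $\norm[0]{DT}^2\leq C\mathcal E$. If $\int_\Omega f=0$, then $\mathcal E\leq1+\norm[0]{DT}$, which proves the assertion for such sources.

For general $f$, estimates \eqref{eq:hardy0} and \eqref{eq:gap} and the relation $\nu=\delta^{3/2}$ give
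\[
\norm[0,\Omega_{2\delta}]T^2+\norm[0,\Omega_{2\delta}]{DT}^2\leq C\delta^{1/2}\mathcal E.
\]
Thus $\langle T\rangle^2\leq C\delta^{-1/2}\mathcal E$, and $\mathcal E\leq1+\norm[0]T\leq C\delta^{-1/4}\mathcal E^{1/2}$. We conclude that
\begin{equation}\label{eq:energy}
\mathcal E\leq C\delta^{-1/2},\qquad\norm[0,\Omega_{2\delta}]T\leq C.
\end{equation}

Let $\chi\in C_c^\infty(\Omega)$ be a cutoff equal to one on $\Omega\setminus\Omega_{2\delta}$, with $|\nabla^k\chi|\leq C\delta^{-k}$. Since $\vv\cdot\nabla\chi=0$,
\[
(\vv\cdot\nabla-\nu\Delta)(\chi T)=\chi f-g,\qquad g:=\nu(2\nabla\chi\cdot\nabla T+T\Delta\chi).
\]
By \eqref{eq:hardy0} and \eqref{eq:energy}, $\norm[0]g\leq C\nu\delta^{-1}\norm[0]{\nabla T}\leq C\delta^{-1/2}$.

We next estimate $W=\mathcal R_+g$. Take a maximal $\delta$-separated set $\{y_j\}\subset\Gamma$, and partition $\Omega_{2\delta}$ into sets $E_j\subset B(y_j,3\delta)$. Write $|g|1_{E_j}=c_jg_j$ with $c_j=\delta^{3/2}\norm[0,E_j]g$, omitting the terms with $c_j=0$. Then $\sum_jc_j^2\leq C\delta^2$, and Lemma~\ref{lem:green} applies to each $g_j$. Denote the resulting functions by $r_j$, $\omega_j$, and $G_j$.

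At any point, $r_j\geq\rho$, and at most $C(R/\delta)^2$ indices satisfy $r_j\leq R$. Summation over dyadic $R$ gives $\sum_j\omega_j^{-1}\leq C\delta^{-2}$. Since $|W|\leq\sum_jc_jG_j$, the Cauchy--Schwarz inequality yields
\[
\norm[0]W^2\leq C\delta^{-2}\sum_jc_j^2\int_\Omega\omega_jG_j^2\leq CN.
\]

Finally, set $z=\chi T+W$ and $s=\chi f-W$. Because $\chi T$ has compact support,
\[
\nu(\nabla z,\nabla\phi)+(\vv\cdot\nabla z,\phi)=(s,\phi)\qquad\forall\phi\in H^1(\Omega).
\]
The choice $\phi=Dz$ gives $\nu\norm[0]{\nabla z}^2=(s,Dz)$. Estimate \eqref{eq:gap} then implies $\norm[0]{Dz}\leq C\norm[0]s\leq CN^{1/2}$. The result follows from $T=z-W+(1-\chi)T$ and \eqref{eq:energy}.
\end{proof}

\section{The optimal cost}

\begin{theorem}[Scaling law]\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, and let $f\in L^2(\Omega)$ satisfy $\int_\Omega f\neq0$. There are $c,C,\varepsilon_0>0$, depending only on $\Omega$ and $f$, such that the following holds for all $\gamma,\kappa>0$ with $\varepsilon=\gamma\kappa^4\leq\varepsilon_0$.
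\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d=3$ and $L=\log(1/\varepsilon)$, then
\[
c\gamma^{1/2}L^2\leq\inf_{\vv\in\Z}j(\vv)\leq C\gamma^{1/2}L^2.
\]
Every global minimizer $\overline\vv$ and its state $\overline T$ satisfy
\[
\norm[0]{D\overline T}\asymp\gamma^{1/4}L,\qquad\norm[0]{\nabla\overline\vv}\asymp\gamma^{-1/4}L.
\]
\item If $d=2$, then $\inf_{\vv\in\Z}j(\vv)\geq c\gamma^{3/7}\kappa^{-2/7}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Set $b=\gamma^{-1/4}L^{-1/2}$ and $\nu=\kappa/b=\varepsilon^{1/4}L^{1/2}$. Then $\nu$ is small and $\log(1/\nu)\leq L$. Theorem~\ref{thm:upper} and \eqref{eq:scaling} give
\[
j(b\vv_\nu)\leq C(b^{-2}L+\gamma b^2L^3)\leq C\gamma^{1/2}L^2.
\]
For an arbitrary control, write $X=\norm[0]{DT}$ and $Y=\norm[0]{\nabla\vv}$. If $\kappa X>\varepsilon^{1/8}$, then $X^2>\gamma^{1/2}\varepsilon^{-1/4}\geq\gamma^{1/2}L^2$. Otherwise Theorem~\ref{thm:lower3} gives $XY\geq cL^2$, and $j\geq\gamma^{1/2}XY$. This proves the lower bound.

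At a minimizer, the upper bound gives $X\leq C\gamma^{1/4}L$ and $Y\leq C\gamma^{-1/4}L$. In particular $\kappa X\leq\varepsilon^{1/8}$ for small $\varepsilon$. Hence $XY\geq cL^2$, which supplies both reverse inequalities.

(ii) With $P=Y/\kappa$, Theorem~\ref{thm:lower2} gives
\[
2\kappa^2j\geq c(1+P)^{-3/2}+\varepsilon P^2\geq c\varepsilon^{3/7}.
\]
For the last step, distinguish $P\leq\varepsilon^{-2/7}$ from $P>\varepsilon^{-2/7}$.
\end{proof}

\begin{corollary}[Prescribed enstrophy]
Under the same assumptions on $\Omega$ and $f$, define
\[
\theta(\Pe)=\inf\{\kappa\norm[0]{DT}:\vv\in\Z,\ \norm[0]{\nabla\vv}\leq\kappa\,\Pe\}.
\]
For large $\Pe$, we have $\theta(\Pe)\asymp\Pe^{-1}\log^2\Pe$ if $d=3$, and $\theta(\Pe)\geq c\,\Pe^{-3/4}$ if $d=2$.
\end{corollary}

\begin{proof}
Let $d=3$. For the upper bound, use the control $(\kappa/\nu)\vv_\nu$ with $\nu=C\,\Pe^{-1}\log^{3/2}\Pe$. For the lower bound, either $\kappa\norm[0]{DT}\geq\Pe^{-1/2}$, or Theorem~\ref{thm:lower3} gives $\kappa\norm[0]{DT}\,\Pe\geq c\log^2\Pe$. The planar statement is Theorem~\ref{thm:lower2}.
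\end{proof}

\begin{remark}
The hypothesis $\int_\Omega f\neq0$ cannot be dropped from part (i). If $d=3$ and $\int_\Omega f=0$, then Theorem~\ref{thm:upper} with $b=\gamma^{-1/4}L^{-3/4}$ gives $\inf j\leq C\gamma^{1/2}L^{3/2}$. The order $\gamma^{1/2}L^2$ therefore occurs exactly for sources with nonzero mean.
\end{remark}

\section*{Conclusion}

For a net heat source in a bounded three-dimensional Lipschitz domain, the optimal convection-cooling cost has order $\gamma^{1/2}\log^2(\gamma\kappa^4)$ as $\gamma\kappa^4\to0$. One logarithm counts dilutions of the fluid leaving the wall, and the other counts the length scales crossed in each dilution. For fixed $\gamma$, optimal controls are unbounded in $H^1$ as $\kappa\to0$, which any error analysis in this regime must take into account. In the plane, the cost grows at least like a power of $1/\kappa$, so planar computations do not predict the three-dimensional performance. We have not determined the leading constant, the exact planar exponent, or the exact rate for sources with zero mean.

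\end{document}
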